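# Units and Weights in the Transformation of a Cascaded Network of Threshold Logic Units to a Two-Layer Network

Claude

*Autonomous unpublished manuscript*

Takiyama showed that a cascade of $K$ threshold logic units has an equivalent two-layer network of $2K$ units, with second-layer weights exponential in $K$. For $n$ binary inputs, with $n$ large and $2\le K\le n^{1/8}$, we determine the total integer second-layer weight needed in the worst case, up to a constant factor in its logarithm. The result covers every allowed number of units from $2K$ upward and places no restriction on the first-layer weights. For binary inputs we also extend the transformation to cascades with $t$ exclusive-or links, using $3^tKn^{O(1)}$ units.

## I. INTRODUCTION

The cascade and the two-layer network are the simplest serial and parallel arrangements of threshold logic units (TLU). Takiyama (1980) converted any cascade of $K$ units into a two-layer network with $L=2K-1$ first-layer units and total second-layer weight $W=2^{2K-1}-1$. Polynomial-size conversions were later given for linear decision lists (Turán and Vatan, 1997) and for linear decision trees of constant rank (Dahiya et al., 2023). For binary inputs, the bound of Buhrman et al. (2007) shows that $W\ge2^{\Omega(K^{1/3})}$ can be necessary, already when $n=2K$; see also Chattopadhyay et al. (2019). That bound does not involve $L$. It leaves open whether a small network really needs weight $2^{\Omega(K)}$, and how much weight further units can save.

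We answer both questions for $n$ binary inputs, with $n$ large and $2\le K\le n^{1/8}$. Allow $L\ge2K-1$ first-layer units with arbitrary real weights, and put $r=\lceil\log L/\log n\rceil$. Then the least total integer weight $W^*$ that suffices for every cascade satisfies

$$\log(2W^*)\asymp \frac K{r^2}+\min\{K,\;K^{1/3}\log^{2/3}n\}.\tag{1}$$

Here $\asymp$ denotes equality up to absolute constant factors, and logarithms are to base 2.

The upper bound in (1) combines two known tools. One is the polynomial representation of decision lists due to Klivans and Servedio (2006), as sharpened by Podolskii and Proskurin (2022). The other is the decomposition of a TLU due to Hansen and Podolskii (2010). The new part of (1) is the lower bound. Beigel (1994) proved a trade-off between degree and weight for polynomials, and we show how to transfer it to networks of arbitrary TLUs.

We also enlarge the class of cascades that have small two-layer equivalents on binary inputs. If $t$ links of a cascade pass through exclusive-or gates, multiplying out the known decompositions gives $Kn^{O(t)}$ units. We reduce this to $3^tKn^{O(1)}$, which is polynomial for $t=O(\log n)$.

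Throughout the discussion of binary inputs, $n$ exceeds a sufficiently large absolute constant.

## II. THE CASCADED NETWORK AND THE TWO-LAYER NETWORK

Let $\Theta[p]=1$ for $p>0$ and $\Theta[p]=-1$ otherwise. A cascade of $K$ units is given by

$$g_j(x)=b_j\cdot x+b_{j0}+c_{j+1}\Theta[g_{j+1}(x)]\quad(j<K),\qquad g_K(x)=b_K\cdot x+b_{K0}.\tag{2}$$

Its output is $\Theta[g_1(x)]$. Like Takiyama, we take all $c_j>0$.

A two-layer network of $L+1$ units has output $\Theta[\tilde g(x)]$, where

$$\tilde g(x)=\sum_{m=1}^Ld_m\Theta[a_m\cdot x+a_{m0}]+d_0.\tag{3}$$

Here $d_1,\dots,d_L$ are nonzero integers and the other parameters are real. The *weight* of the network is $W=\sum_{m\ge1}|d_m|$, so that $L\le W$. Two networks are *equivalent* if their outputs agree on all inputs.

The values of the sum in (3) are integers of one parity in $[-W,W]$. Hence, if the output is not constant, we may choose $d_0$ so that

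$$1\le|\tilde g(x)|\le2W\quad\text{for all }x.\tag{4}$$

Put $g_j^\pm=b_j\cdot x+b_{j0}\pm c_{j+1}$ for $j<K$, put $g_K^\pm=g_K$, and define

$$\sigma_j=\tfrac12\bigl(\Theta[g_j^-]+\Theta[g_j^+]\bigr)=\mathbf 1\{g_j^->0\}-\mathbf 1\{g_j^+\le0\}.\tag{5}$$

Takiyama's description of the discriminant regions takes the following form.

**LEMMA 1.** *The output of the cascade is the first nonzero term of $\sigma_1,\dots,\sigma_K$.*

*Proof.* If $\sigma_j\neq0$, then $\Theta[g_j]=\sigma_j$. If $\sigma_j=0$, then $j<K$ and $g_j^-\le0<g_j^+$, so $\Theta[g_j]=\Theta[g_{j+1}]$. ∎

Thus $\sum_j2^{K-j}\sigma_j$ is the discriminant function of an equivalent network with

$$L=2K-1,\qquad W=2^K-1.\tag{6}$$

From now on $x\in\{0,1\}^n$ unless stated otherwise. A *plane function* is an indicator $\mathbf 1\{h\cdot x=h_0\}$ with $h\in\mathbb Z^n$ and $h_0\in\mathbb Z$. We use the classical fact that every halfspace of the cube can be written as $w_0+w\cdot x\ge1$ with integers $|w_i|<2^B$, where $B=O(n\log n)$ (Muroga, 1971). The next lemma is essentially due to Hansen and Podolskii (2010).

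**LEMMA 2.**

(a) *A product of plane functions is a plane function.*

(b) *The indicator of a halfspace is a sum of at most $n^4$ plane functions.*

(c) *If $E_1,\dots,E_s$ are plane functions and $\kappa_i$ are integers, then $\Theta[\sum\kappa_iE_i]$ is the output of a two-layer network with $L\le2s$ and $W\le2\sum|\kappa_i|$.*

*Proof.* (a) For a sufficiently large integer $M$, two integer affine forms $\ell,\ell'$ both vanish at a point of the cube exactly when $\ell+M\ell'$ does.

(b) Put $x_0=1$ and $\ell_k=\sum_{i=0}^n\lfloor w_i/2^k\rfloor x_i$. Then $\ell_B\le0$ and $0\le\ell_k-2\ell_{k+1}\le n+1$. So there is exactly one $k<B$ with $\ell_{k+1}\le0<\ell_k$ if $\ell_0\ge1$, and there is none otherwise. For such a $k$ we have $1\le\ell_k\le n+1$ and $-n/2\le\ell_{k+1}\le0$. Listing $k$ and these two values gives at most $B(n+1)^2\le n^4$ plane functions, by (a).

(c) Use $2\cdot\mathbf 1\{h\cdot x=h_0\}=\Theta[h\cdot x-h_0+\frac12]-\Theta[h\cdot x-h_0-\frac12]$. ∎

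## III. AN EQUIVALENT TRANSFORMATION WITH SMALLER WEIGHTS

The construction follows the grouping scheme of Klivans and Servedio (2006) and Podolskii and Proskurin (2022).

**THEOREM 1.** *There is an absolute constant $C\ge1$ such that, for every integer $1\le r\le n$, every cascade of $K$ units on $\{0,1\}^n$ has an equivalent two-layer network with*

$$L\le Kn^{Cr},\qquad W\le2^{K/r^2}n^{Cr}.$$

*Proof.* Let $T_{2r}$ be the Chebyshev polynomial of degree $2r$, and put

$$Q(s)=\left(\frac{1-T_{2r}(1-s/r^2)}{4s}\right)^2.$$

We have $T_{2r}(1)=1$, $T_{2r}'(1)=4r^2$, and $|T_{2r}|\le1$ on $[-1,1]$. Hence $Q$ is a polynomial of degree less than $4r$ with

$$Q(0)=1,\qquad 0\le Q(s)\le\frac1{4s^2}\quad(1\le s\le2r^2).$$

For $\Lambda=16r^{8r}$, the coefficients of $\Lambda Q$ are integers whose absolute values sum to $(2r)^{O(r)}$.

Divide $1,\dots,K$ into consecutive groups $I_1,\dots,I_m$ of size at most $2r^2$, where $m=\lceil K/(2r^2)\rceil$. Put

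$$P_a=\sum_{j\in I_a}\sigma_jQ(s_j),\qquad\text{where } s_j=\sum_{i\in I_a,\ i<j}\sigma_i^2 .$$

If all $\sigma_j$ in $I_a$ vanish, then $P_a=0$. Otherwise $s_j$ takes the values $0,1,2,\dots$ at the successive nonzero terms. So $P_a$ differs from the first nonzero $\sigma_j$ in $I_a$ by at most $\sum_{s\ge1}1/(4s^2)<1/2$. The first nonzero term of

$$P=\Lambda\sum_{a=1}^m4^{m-a}P_a$$

therefore outweighs all later terms together. By Lemma 1, $\Theta[P]$ is the output of the cascade.

By (5) and Lemma 2(b), both $\sigma_i$ and $\sigma_i^2$ are signed sums of at most $2n^4$ plane functions. By Lemma 2(a), each $\Lambda\sigma_jQ(s_j)$ expands into plane functions with integer coefficients of total absolute value $n^{O(r)}$. Since $4^m\le4\cdot2^{K/r^2}$, Lemma 2(c) completes the proof. ∎

## IV. A CASCADED NETWORK THAT REQUIRES LARGE WEIGHTS

We first construct a hyperplane and many pairs of adjacent slabs, one slab of each pair on each side. Any one plane function will be able to distinguish the two slabs for only a few of the pairs.

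The linear form is of the type introduced by Goldmann et al. (1992). Sherstov (2019) used Fourier analysis to show that level sets of related forms look alike to polynomials of low degree. Our tests are plane functions with unrestricted coefficients. To handle them we use a packing argument, in which the addition of Fourier level sets goes back to Halász (1977).

Put

$$\lambda=\lfloor n^{1/8}\rfloor,\quad S=\lceil n^{1/3}\rceil,\quad R=64\lambda(\lambda+1)^2,\quad J=3\lambda(S+1),\quad N=2^J.$$

A *block* $y$ consists of $RJ$ bits $y_{pi}$, where $1\le p\le R$ and $0\le i<J$. Since $\lambda RJ=O(n^{23/24})$, the input has room for $\lambda$ disjoint blocks. Define

$$u(y)=\sum_{p,i}2^iy_{pi}-\frac{R(N-1)}2,\qquad M_k=2^{3\lambda k}\quad(1\le k\le S).$$

Let $\mu_k^1$ and $\mu_k^0$ be the uniform distributions on $\{1\le u\le M_k\}$ and $\{-M_k\le u\le-1\}$, respectively. Complementing all bits negates $u$, so the two sets have the same probability $p_k$ for uniform $y$. We claim that

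$$p_k\ge\frac{M_k}{RN}.\tag{7}$$

Indeed, $u$ is a centered sum of $R$ independent uniform variables on $\{0,\dots,N-1\}$. It is distributed as the difference of two independent copies of a variable with at most $RN/2$ values, so $\Pr[u=0]\ge2/(RN)$. The point probabilities of a sum of two of the uniform variables change by at most $N^{-2}$ from one integer to the next, and hence so do those of $u$. Since $M_k\le N2^{-3\lambda}\le N/R$, each of the values $1,\dots,M_k$ has probability at least $1/(RN)$.

Put $\delta=17R\,2^{-\lambda}$. We say that $h\in\mathbb Z^{RJ}$ *detects* $k$ if, for some integer $h_0$,

$$\bigl|\mu_k^1(h\cdot y=h_0)-\mu_k^0(h\cdot y=h_0)\bigr|>\delta.\tag{8}$$

**LEMMA 3.** *Every integer vector $h$ detects at most $\lambda$ of the indices $1,\dots,S$.*

*Proof.* Let $\|s\|$ be the distance from $s$ to the nearest integer. On the torus $(\mathbb R/\mathbb Z)^2$ define

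$$\Phi_p(\tau,\xi)=\prod_i\bigl|\cos\pi(\tau h_{pi}+2^i\xi)\bigr|,\qquad\Phi=\prod_p\Phi_p,$$

$$\rho(\tau,\xi)=\Bigl(\sum_{p,i}\|\tau h_{pi}+2^i\xi\|^2\Bigr)^{1/2}.$$

The function $\Phi$ is the modulus of the characteristic function of $(h\cdot y,u(y))$ for uniform $y$. The function $\rho$ is even and subadditive. Since $|\cos\pi s|\le\exp(-2\|s\|^2)$,

$$\sqrt\Phi\le\exp(-\rho^2).\tag{9}$$

For fixed $\tau$, $\Phi_p$ is the modulus of a trigonometric polynomial in $\xi$ with $N$ coefficients, each of modulus $1/N$. Parseval's identity gives $\int\Phi_p^2\,d\xi=1/N$. Also $\sqrt\Phi\le(\Phi_1\Phi_2\Phi_3\Phi_4)^{1/2}\le\frac14\sum_{p\le4}\Phi_p^2$. Hence

$$\iint\Phi\le\iint\sqrt\Phi\le\frac1N.\tag{10}$$

By Fourier inversion and (7), the left side of (8) is at most $RN\iint\Phi\psi_k$, where

$$\psi_k(\xi)=\frac2{M_k}\Bigl|\sum_{s=1}^{M_k}\sin2\pi s\xi\Bigr|\le\min\Bigl\{2,\ 4\pi M_k\|\xi\|,\ \frac1{M_k\|\xi\|}\Bigr\}.$$

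Put

$$U_k=\{\xi:2^{-\lambda}\le M_k\|\xi\|\le2^\lambda\},\qquad G_k=\{(\tau,\xi):\xi\in U_k,\ \rho(\tau,\xi)\le\sqrt\lambda\}.$$

Outside $U_k$ we have $\psi_k\le4\pi2^{-\lambda}$. Where $\rho>\sqrt\lambda$, (9) gives $\Phi\le2^{-\lambda}\sqrt\Phi$. Writing $|G_k|$ for the measure of $G_k$, we obtain from (10)

$$N\iint\Phi\psi_k\le(4\pi+2)2^{-\lambda}+2N|G_k|.$$

Since $4\pi+4<17$, every detected index $k$ satisfies

$$|G_k|>2^{-\lambda}/N.\tag{11}$$

Suppose that $k_1<\dots<k_\lambda<k$ are all detected. Choose points $(\tau_a,\xi_a)\in G_{k_a}$, and translate $G_k$ by each of their $2^\lambda$ subset sums.

These translates are disjoint. Otherwise we would have

$$\sum_a\varepsilon_a\xi_a+\xi-\xi'\equiv0\pmod1,$$

with $\xi,\xi'\in U_k$ and with $\varepsilon_a\in\{0,\pm1\}$ not all zero. For the first $a$ with $\varepsilon_a\ne0$ we have $\|\xi_a\|\ge2^{-\lambda}/M_{k_a}$. The norms of all remaining terms sum to at most

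$$2\sum_{l>k_a}\frac{2^\lambda}{M_l}\le\frac{4\cdot2^{-2\lambda}}{M_{k_a}}<\frac{2^{-\lambda}}{M_{k_a}},$$

so the congruence is impossible.

By subadditivity, all the translates lie in $G'=\{\rho\le(\lambda+1)\sqrt\lambda\}$. Let $(\tau,\xi)$ and $(\tau,\xi')$ belong to $G'$, and put $\eta=\xi-\xi'$. Then

$$R\sum_{i<J}\|2^i\eta\|^2=\rho(0,\eta)^2\le4\lambda(\lambda+1)^2=\frac R{16}.$$

Thus $\|2^i\eta\|\le1/4$ for every $i<J$. Since $\|2s\|=2\|s\|$ whenever $\|s\|\le1/4$, it follows that $\|\eta\|\le1/(2N)$. Every section of $G'$ with $\tau$ fixed therefore has measure at most $1/N$. Hence $2^\lambda|G_k|\le|G'|\le1/N$, contrary to (11). ∎

For $K\le\lambda$, take disjoint blocks $y^1,\dots,y^K$ of the input. Write $u_j=u(y^j)$ and $z_j(x)=\mathbf 1\{u_j\ge1\}$.

**LEMMA 4.** *Let $K\le n^{1/8}$, and let $F:\{0,1\}^K\to\{\pm1\}$ be nonconstant. Suppose that $F(z_1(x),\dots,z_K(x))$ is the output of a two-layer network with $L$ first-layer units and weight $W\le2^{n^{1/8}/3}$. Then there is a real polynomial $P$ with*

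$$\deg P\le12\frac{\log L}{\log n}+48,\qquad \tfrac12\le F(z)P(z)\le3W\quad\text{for all }z\in\{0,1\}^K.$$

*Proof.* Arrange (4), and set the inputs outside the blocks to zero. By Lemma 2(b),

$$\tilde g=\kappa_0+\sum_{i=1}^s\kappa_iE_i,\qquad s\le Ln^4,\qquad\sum_{i\ge1}|\kappa_i|\le2Wn^4,$$

where the $E_i$ are plane functions.

Choose $k_1,\dots,k_K$ independently and uniformly from $\{1,\dots,S\}$. Say that $E_i$ *sees* block $j$ if its coefficient vector on that block detects $k_j$. Put $D=\lfloor12\log L/\log n\rfloor+48$. By Lemma 3, the probability that a given $E_i$ sees more than $D$ blocks is at most

$$(K\lambda/S)^{D+1}\le n^{-(D+1)/12}<\frac1{Ln^4}.$$

We may therefore fix the $k_j$ so that every $E_i$ sees at most $D$ blocks.

For $z\in\{0,1\}^K$, draw the blocks independently, with $y^j$ distributed as $\mu_{k_j}^{z_j}$. Then $z_j(x)=z_j$ for every $j$. By (4), the mean of $F(z)\tilde g$ lies in $[1,2W]$.

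Let $\bar E_i(z)$ be the mean of $E_i$. If $E_i$ does not see block $j$, changing $z_j$ changes $\bar E_i$ by at most $\delta$, as one sees by conditioning on the other blocks. Define $P_i(z)$ by evaluating $\bar E_i$ with all unseen coordinates replaced by zero. Then $|P_i-\bar E_i|\le K\delta$. Moreover $P_i$ depends on at most $D$ coordinates, so it is a polynomial of degree at most $D$.

The polynomial $P=\kappa_0+\sum\kappa_iP_i$ differs from the mean of $\tilde g$ by at most

$$2Wn^4K\delta=34KRn^4\,W2^{-\lambda},$$

which is at most $1/2$ for large $n$. ∎

Let $F_K(z)=(-1)^j$, where $j$ is the least index with $z_j=1$, and $j=K+1$ if $z=0$. The next lemma is due to Beigel (1994). We include a proof of the form we need.

**LEMMA 5.** *Let $D\ge1$ be an integer. If $\deg P\le D$ and $F_KP>0$ on $\{0,1\}^K$, then $\max_z|P(z)|\ge2^{\lfloor K/(8D^2)\rfloor}|P(0)|$.*

*Proof.* Put $l=4D^2$, and take $\lfloor K/(2l)\rfloor$ disjoint groups of $2l$ consecutive indices. Starting from $z=0$, we treat the groups from last to first and double $|P(z)|$ at each one.

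The current $z$ vanishes on the current group and on all smaller indices. The group contains $l$ indices $j$ with $(-1)^j=-F_K(z)$. Let $q(s)$ be the average of $F_K(z)P(z')$ over all $z'$ obtained by setting $s$ of these coordinates to 1. By symmetrization (Minsky and Papert, 1969), $q$ is a polynomial of degree at most $D$. We have $q(0)=a:=|P(z)|$, and $q(s)<0$ for $s=1,\dots,l$.

Suppose that $q(s)\ge-2a$ for all these $s$. Let $m$ be the maximum of $|q'|$ on $[0,l]$, so that $m>a$. The range of $q$ on $[0,l]$ has length at most $3a+m<4m$. Markov's inequality for derivatives then gives $m<4mD^2/l=m$, a contradiction. Hence some $z'$ has $|P(z')|>2a$. ∎

**THEOREM 2.** *For $K\le n^{1/8}$ there is a cascade of $K$ units on $\{0,1\}^n$ with the following property. For every integer $r\ge1$, every equivalent two-layer network with $L\le n^r$ has*

$$W\ge\tfrac1{12}\,2^{\gamma K/r^2},\qquad\gamma=1/28800.\tag{12}$$

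*Proof.* Take

$$g_j=(-1)^j\bigl(u_j-\tfrac12+RN\bigr)+RN\,\Theta[g_{j+1}]\quad(j<K),\qquad g_K=(-1)^K\bigl(u_K-\tfrac12\bigr).$$

Since $|u_j|\le RN/2$, we have $\sigma_j=(-1)^jz_j(x)$ for $j<K$. Also $\sigma_K=(-1)^K(2z_K(x)-1)$. By Lemma 1 the output is $F_K(z(x))$.

If $W>2^{n^{1/8}/3}$, then $W>2^{K/3}$ and (12) holds. Otherwise Lemma 4 supplies a polynomial of degree at most $60r$. Lemma 5 with $D=60r$ gives $3W\ge\frac12\,2^{\lfloor\gamma K/r^2\rfloor}$, which implies (12). ∎

Let $W^*=W^*(K,n,L)$ be the least integer such that every cascade of $K$ units on $\{0,1\}^n$ has an equivalent two-layer network with at most $L$ first-layer units and weight at most $W^*$.

**THEOREM 3.** *Let $2\le K\le n^{1/8}$, $L\ge2K-1$, and $r=\lceil\log L/\log n\rceil$. Then*

$$\log(2W^*)\asymp K/r^2+\Gamma,\qquad\text{where }\ \Gamma=\min\{K,\;K^{1/3}\log^{2/3}n\}.$$

*Proof.* If $K\le\log n$ or $r<C+2$, the upper bound follows from (6). Otherwise apply Theorem 1 with

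$$r'=\min\bigl\{\lfloor(r-2)/C\rfloor,\ \lfloor(K/\log n)^{1/3}\rfloor\bigr\}\ge1.$$

The number of first-layer units is at most $Kn^{Cr'}\le n^{r-1}<L$. The weight satisfies $\log W\le K/r'^2+Cr'\log n=O(K/r^2+\Gamma)$.

For the lower bound, take any network of weight $W$, with at most $L$ first-layer units, that is equivalent to the cascade of Theorem 2. Then $\log(12W)\ge\gamma K/r^2$.

This network also has at most $W$ first-layer units, so (12) holds with $r$ replaced by $r_1=\lceil\log(2W)/\log n\rceil$. If $r_1=1$, then $\log(12W)\ge\gamma K$. Otherwise $r_1\le2\log(2W)/\log n$, and

$$\log^3(12W)\ge\tfrac14\gamma K\log^2n.$$

In both cases $\log(12W)=\Omega(\Gamma)$. Finally, $\log(12W)\le4\log(2W)$. ∎

The two ends of the trade-off are worth noting, for $\log n\le K\le n^{1/8}$. With polynomially many units, weight $2^{\Omega(K)}$ is necessary. A committee machine (Nilsson, 1965) has all $|d_m|=1$, and one is obtained from any network by repeating units. The smallest equivalent committee therefore has, in the worst case, a size whose logarithm is $\asymp K^{1/3}\log^{2/3}n$.

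For real inputs, additional units cannot bring the weight below $2^{\Omega(K)}$.

**PROPOSITION.** *For $n\ge K$ there is a cascade of $K$ units on $\mathbb R^n$ such that every equivalent two-layer network has $L\ge2K-1$ and $W\ge2^{\lfloor K/8\rfloor-1}$.*

*Proof.* Take $b_j\cdot x=x_j$, $b_{j0}=0$ and $c_j=1$. The boundary of the discriminant regions contains a relatively open piece of each of the hyperplanes $x_j=\pm1$ for $j<K$, and of $x_K=0$. Each of these $2K-1$ hyperplanes must belong to a first-layer unit.

Put $x_j^0=(-1)^j$ for $j<K$ and $x_K^0=0$. Consider the points with $x_j=x_j^0+(-\varepsilon)^j(2z_j-1)$ for $j\le K$ and all other coordinates zero. The output there is $F_K(z)$. For small $\varepsilon>0$, each first-layer unit depends on at most one $z_j$. So $\tilde g$ has degree one in $z$, and Lemma 5 with (4) gives the bound on $W$. ∎

## V. AN EQUIVALENT TRANSFORMATION FOR CASCADES WITH EXCLUSIVE-OR LINKS

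In (2), a unit either overrides the signal it receives or passes it on. We now also allow the input to reverse the signal. A cascade has *$t$ exclusive-or links* if, for $t$ indices $j<K$, its equation is replaced by

$$g_j(x)=b_j\cdot x+b_{j0}+c_{j+1}\,\Theta[f_j(x)]\,\Theta[g_{j+1}(x)],$$

where $f_j$ is an arbitrary affine function.

The next lemma adapts the interpolation device that Toom (1963) introduced for integer multiplication. The *height* of an integer affine form is the largest absolute value of its coefficients.

**LEMMA 6.** *On $\{0,1\}^n$, a product of $D$ integer affine forms of height at most $2^{B+2}$ is a rational linear combination of at most $3^Dn^5$ plane functions.*

*Proof.* The case $D=0$ is trivial. For $D\ge1$, the polarization identity

$$f_1\cdots f_D=\frac1{2^DD!}\sum_{\varepsilon\in\{\pm1\}^D}\varepsilon_1\cdots\varepsilon_D\Bigl(\sum_i\varepsilon_if_i\Bigr)^D$$

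reduces the problem to $2^D$ powers $\ell^D$, where $\ell$ has height at most $2^\beta$ and $\beta=B+2+D$.

Put $q=\lfloor\sqrt D\rfloor+1$, so that $q\ge2$ and $D<q^2$. Let $\ell$ have height at most $H$, where $H\ge1$, and put $M=\lfloor H^{1/q}\rfloor+1$. Expanding the coefficients in base $M$ gives $\ell=\sum_{i<q}M^i\ell_i$, with each $\ell_i$ of height at most $H^{1/q}$.

The expression $(\sum_is^i\ell_i)^D$ is a polynomial in $s$ of degree less than $q^3$. By Lagrange interpolation, its value $\ell^D$ at $s=M$ is a rational combination of its values at $s=0,\dots,q^3-1$, with coefficients independent of $x$. These values are $D$th powers of integer forms of height at most $q^{3(q-1)}H^{1/q}$.

One such step multiplies the number of powers by $q^3$, and replaces a height bound $q^{3q}2^\alpha$ by $q^{3q}2^{\alpha/q}$. After $\lceil\log\beta/\log q\rceil$ steps, each original power has become a combination of at most $(q\beta)^3$ powers of forms of height at most $2q^{3q}$.

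Each of the final forms $\ell$ takes at most $4(n+1)q^{3q}+1$ values on the cube, and $\ell^D=\sum_vv^D\mathbf 1\{\ell=v\}$. The total number of plane functions is therefore at most

$$2^D(q\beta)^3\bigl(4(n+1)q^{3q}+1\bigr)\le2^{D+O(\sqrt D\log(D+1))}\,n^4\log^3n.$$

For large $n$ this is at most $3^Dn^5$, uniformly in $D$. ∎

**THEOREM 4.**

(a) *Every cascade on $\{0,1\}^n$ with $K$ units and $t$ exclusive-or links has an equivalent two-layer network with $L\le3^tKn^{10}$.*

(b) *For $1\le t\le n^{1/8}$ there is such a cascade with $K=t+1$ for which every equivalent two-layer network of weight at most $2^{n^{1/8}/3}$ has $L\ge n^{t/12-4}$.*

*Proof.* (a) Write the halfspace $f_j>0$ as $w_0+w\cdot x\ge1$ with integers $|w_i|<2^B$, and replace $f_j$ by $2(w_0+w\cdot x)-1$. This preserves $\Theta[f_j]$. The new form has height at most $2^{B+2}$ and never vanishes on the cube.

Let $V_j$ be the product of the forms $f_i$ over the exclusive-or links with $i<j$. The proof of Lemma 1 shows that the output is $\sigma_j\Theta[V_j]$, where $j$ is the first index with $\sigma_j\ne0$. For a sufficiently large integer $A$, the output is therefore

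$$\Theta\Bigl[\sum_{j=1}^KA^{K-j}\sigma_jV_j\Bigr].$$

By Lemmas 2 and 6, the sum is a rational combination of at most $K\cdot2n^4\cdot3^tn^5$ plane functions. Clear denominators and apply Lemma 2(c).

(b) Take $g_{t+1}=1$ and $g_j=\Theta[u_j-\frac12]\,\Theta[g_{j+1}]$ for $j\le t$. The output is $F(z(x))$, where $F(z)=\prod_{j\le t}(2z_j-1)$. This function is orthogonal on $\{0,1\}^t$ to all polynomials of degree less than $t$. So any $P$ with $FP>0$ has degree at least $t$, and Lemma 4 gives $12\log L/\log n+48\ge t$. ∎

For $t=\lfloor\log n\rfloor$, the cascade in (b) has a two-layer equivalent of polynomial size, yet it needs $n^{\Omega(\log n)}$ units when the weight is at most $2^{n^{1/8}/3}$. In particular, Lemma 4 would be false without a restriction on $W$.

## VI. CONCLUSIONS

For binary inputs, large $n$ and $2\le K\le n^{1/8}$, formula (1) gives the worst-case weight of a two-layer equivalent at every size from $2K$ units upward, up to a constant factor in the exponent. Takiyama's construction lies at one end of this trade-off, and the smallest committee machine at the other. Polynomial-size transformations on binary inputs remain possible when a logarithmic number of exclusive-or links is added.

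The exponent $1/8$ and the numerical constants have not been optimized. The trade-off for cascades longer than $n^{1/8}$ is not settled here.

## REFERENCES

- BEIGEL, R. (1994), Perceptrons, PP, and the polynomial hierarchy, *Comput. Complexity* **4**, 339–349.
- BUHRMAN, H., VERESHCHAGIN, N., AND DE WOLF, R. (2007), On computation and communication with small bias, *Proc. 22nd IEEE Conf. Computational Complexity*, 24–32.
- CHATTOPADHYAY, A., MAHAJAN, M., MANDE, N., AND SAURABH, N. (2019), Lower bounds for linear decision lists, arXiv:1901.05911.
- DAHIYA, Y., VIGNESH, K., MAHAJAN, M., AND SREENIVASAIAH, K. (2023), Linear threshold functions in decision lists, decision trees, and depth-2 circuits, ECCC Report TR23-012.
- GOLDMANN, M., HÅSTAD, J., AND RAZBOROV, A. (1992), Majority gates vs. general weighted threshold gates, *Comput. Complexity* **2**, 277–300.
- HALÁSZ, G. (1977), Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.* **8**, 197–211.
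- HANSEN, K. A., AND PODOLSKII, V. V. (2010), Exact threshold circuits, *Proc. 25th IEEE Conf. Computational Complexity*, 270–279.
- KLIVANS, A. R., AND SERVEDIO, R. A. (2006), Toward attribute efficient learning of decision lists and parities, *J. Mach. Learn. Res.* **7**, 587–602.
- MINSKY, M., AND PAPERT, S. (1969), "Perceptrons," MIT Press, Cambridge, Mass.
- MUROGA, S. (1971), "Threshold Logic and Its Applications," Wiley-Interscience, New York.
- NILSSON, N. J. (1965), "Learning Machines," McGraw-Hill, New York.
- PODOLSKII, V., AND PROSKURIN, N. V. (2022), Polynomial threshold functions for decision lists, arXiv:2207.09371.
- SHERSTOV, A. A. (2019), The hardest halfspace, arXiv:1902.01765.
- TAKIYAMA, R. (1980), A relationship between the cascaded network and the two-layer network of threshold logic units.
- TOOM, A. L. (1963), The complexity of a scheme of functional elements realizing the multiplication of integers, *Soviet Math. Dokl.*, 714–716.
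- TURÁN, G., AND VATAN, F. (1997), Linear decision lists and partitioning algorithms for the construction of neural networks, *in* "Foundations of Computational Mathematics," Springer, 414–423.
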